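# The Dummy-Record Cost of Layered Histograms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shuffle-based aggregation protects histograms with dummy records and handles long keys by opening them in $\lambda$ layers, with $B$ values per layer. We ask how many dummies per bucket this requires. Write $L=\ln(1/\delta)$, fix $\epsilon\le 1$, and let $\delta$ be small. For $\ell$-bit keys with $\lambda\le L$ and $B\le 1/\delta$, and with at most $\mathrm{poly}(B)$ buckets surviving each layer, we prove that the answer is $\Theta\big((L/\epsilon)\ln(2+\ell/L)\big)$. The leading constant is $1$ when $\ell/L\to\infty$. The lower bound holds for every strategy with a fixed budget of dummies per histogram, however correlated or adaptive. For independent noise and $\lambda=o(L)$, the optimal mean is $(1+o(1))\,a_\lambda L/\epsilon$, where $a_\lambda\sim\ln\lambda$ is the constant needed to merge $\lambda$ p-values by their harmonic mean.

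## 1 Introduction

Advertisers and browser vendors want to count events across many users without learning what any one user did. The Bucketization protocol of Anderson, Chase, Durak, Ghosh, Laine and Weng [1] does this with three servers. The servers hold secret shares of the reports. They append dummy records, shuffle the list obliviously, and open one attribute of every record. The dummies make the opened counts differentially private.

Dummies are an unusual kind of noise. Their number cannot be negative, and each one has to be shuffled. The important quantity is therefore their total number rather than their variance. A single histogram needs about $\ln(1/\delta)/\epsilon$ dummies in every bucket, including the empty ones.

For long keys there are too many buckets to pad. The protocol then opens the key in $\lambda$ layers and prunes the small buckets after each layer. A report now affects $\lambda$ counts, and the analysis in [1] multiplies both privacy parameters by $2\lambda-1$. In the example given there, going from one layer to sixteen raises the padding from 28 to 732 dummies per bucket.

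In this work we ask how much of this growth is necessary. Composition theorems suggest a factor of $\sqrt\lambda$. We show that for up to $\ln(1/\delta)$ layers the factor is at most logarithmic in $\lambda$, and that with wide attributes the logarithm cannot be avoided.

### 1.1 Related Work

Case, Honaker and Movahedi [4] study nonnegative noise for a single release. Xiao, Wan, Shi and Devadas [13] find the optimal such noise and give a convex program for repeated releases. Feldman, McMillan and Talwar [6] bound dummy counts under subsampling and composition.

The closest work is that of Dagan and Kur [5]. They answer $\lambda$ adaptive queries with independent noise bounded by $O(\sqrt{\lambda L}/\epsilon)$, where $L=\ln(1/\delta)$, provided $L\le\lambda/(\log^2\lambda\,\log^4\log\lambda)$. They also show that bounded i.i.d. unimodal noise cannot keep this rate when $L$ is much larger than $\lambda/\log^2\lambda$. We borrow their idea of very rapidly decaying tails. Our main regime, $\lambda\le L$, lies outside their range, and our general lower bound assumes no independence.

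The idea of one secret radius shared by all coordinates comes from the $K$-norm mechanism [8] and its $\ell_\infty$ version [10]. The square-root term in our lower bound adapts fingerprinting [3] combined with group privacy [10]. The logarithmic term needs a different test, based on ranks. The constant $a_\lambda$ appears in Vovk and Wang [11], and we use a mixability theorem of Wang and Wang [12] to prove it optimal.

A trusted curator has more options. It can correct large errors after looking at the data [7], or search a tree without releasing a count at every level [2, 9]. These methods do not apply to a server that only appends dummies, and our lower bounds do not apply to them.

### 1.2 Overview

Suppose that each attribute takes $B$ values and that at most $K$ buckets survive a layer, where $K=\infty$ is allowed. Define

$$\Lambda=\ln\Big(2+\frac{\min(\lambda,L)\,\min(\ln B,L)}{L}\Big),\qquad A=\frac{\min(\ln (KB),L)}{\min(\ln B,L)} .$$

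We have $A=O(1)$ whenever $K\le B^{O(1)}$ or $B\ge\delta^{-\Omega(1)}$.

#### 1.2.1 General strategies

Let $M^*$ be the least budget per bucket with which the layered protocol can be made $(\epsilon,\delta)$-differentially private. We prove that for every $\gamma\in(0,1)$ there is a constant $c_\gamma$ such that, for $\epsilon\le1$ and $L\ge c_\gamma\ln(3/\epsilon)$,

$$\max\Big\{(1-\gamma)\Lambda-c_\gamma,\ \frac{1+\sqrt{\lambda/L}}{400}\Big\}\ \le\ \frac{\epsilon M^*}{L}\ \le\ (1+\gamma)(\Lambda+2\ln A)+c_\gamma\big(1+\sqrt{\lambda/L}\big). \tag{1}$$

These are Theorems 1 and 2. For fixed $\epsilon$, small $\delta$ and $A=O(1)$, they give $M^*=\Theta\big((L\Lambda+\sqrt{\lambda L})/\epsilon\big)$. With key length $\ell=\lambda\log_2B$, this has three consequences.

- If $\ell=O(L)$, then $M^*=\Theta(L/\epsilon)$. Layering costs only a constant factor.
- If $\lambda\le L$, $B\le1/\delta$ and $\ell/L\to\infty$, then $M^*=(1+o(1))(L/\epsilon)\ln(\ell/L)$. For $B\ge 1/\delta$, the same holds with $\lambda$ in place of $\ell/L$.
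- If $\lambda\ge L\ln^2L$, then $M^*=\Theta(\sqrt{\lambda L}/\epsilon)$.

#### 1.2.2 Independent noise

The servers in [1] sample every bucket independently. For such strategies we find the leading constant for each number of layers. Let

$$a_\lambda=\min_{\rho\ge0}\ (\lambda+\rho)\,\frac{\ln(1+\rho)}{\rho}, \tag{2}$$

where the fraction equals $1$ at $\rho=0$. For fixed $\epsilon\le 1$ and $\lambda=o(L)$, the least mean number of dummies per bucket is $(1+o(1))\,a_\lambda L/\epsilon$ (Theorem 3). We have $a_2=2$, $a_3\approx2.75$ and $a_\lambda\sim\ln\lambda$. Thus Laplace noise with an evenly split $\epsilon$ is asymptotically the best independent noise for two layers, but not for three. Table 1 compares the costs.

| Noise | Dummies per bucket, in units of $L/\epsilon$ | Matching lower bound |
|---|---|---|
| Truncated Laplace [1] | $O(\lambda)$ | none |
| Truncated Gaussian | $O(\sqrt\lambda)$ | none |
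| Derived from [5] | $O(\log L\,(\log\log L)^2)$ | none |
| Section 3.3, for $\lambda=o(L)$ | $(1+o(1))\,a_\lambda$ | independent strategies |
| Section 3.2, for $A=O(1)$ | $O(\Lambda)$ | all strategies |

Table 1: Costs for $\lambda\le L$, fixed $\epsilon$ and small $\delta$. Section 5 explains the first three rows.

## 2 Preliminaries

### 2.1 Notation

A key is an element of $[B]^\lambda$ with $B\ge2$, and a dataset is a finite list of keys. Two datasets are neighbours if they differ by adding or removing one report. Every result also holds if neighbours instead differ by replacing one report. A mechanism is $(\epsilon,\delta)$-DP if its output laws $P,P'$ on any two neighbours satisfy $P(E)\le e^\epsilon P'(E)+\delta$ for every event $E$. We always assume $0<\epsilon\le1$.

The layered protocol of [1] starts with the empty prefix *live*. In layer $j$, each live prefix of length $j-1$ triggers a *call*. The call has $B$ buckets, one for each extension of the prefix by one symbol. For each bucket it opens the number of reports with that prefix plus the number of dummies placed there.

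Among the buckets of the layer whose opened count is at least a threshold $t$, the $K$ largest become live, with ties broken in a fixed order. The original algorithm has $K=\infty$. If there are $C$ reports and no bucket receives more than $d<t$ dummies, a cap $K\ge C/(t-d)$ changes nothing.

#### 2.1.1 Example

One experiment in [1] uses 256-bit keys with $\lambda=16$ and $B=2^{16}$, and a threshold that leaves at most about $K=2^{10}$ buckets per layer. For $\delta=2^{-40}$ we get $L\approx27.7$, $\Lambda=\ln 8.4\approx2.1$ and $A\approx1.6$. In particular, $\lambda<L$ and $K<B$.

### 2.2 Dummy Strategies

A server can subtract its own dummies, so privacy against it rests on the dummies of the other padding server. We therefore model one padding server.

A *strategy* is a randomized algorithm with private state. Before each layer is opened, it assigns a nonnegative integer number of dummies to each bucket of that layer. It may use all counts opened earlier, but it does not see the reports. It is *private* if the sequence of opened counts is $(\epsilon,\delta)$-DP.

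A strategy has *budget* $M$ if it never puts more than $BM$ dummies in one call. We write $M^*$ for the infimum of the budgets of private strategies.

A strategy is *independent* if all its numbers are independent and those of layer $j$ have a common law $\mu_j$. Its *mean cost* is the average of the means of $\mu_1,\dots,\mu_\lambda$. We write $\bar M^*$ for the infimum of the mean costs of private independent strategies.

### 2.3 The Query Game

We prove our upper bounds in a more general game with $\lambda$ rounds. In each round an analyst uses its own coins and the earlier answers to select a fixed number of pairwise disjoint sets of keys, some of which may be empty. It receives their counts plus real-valued noise. On neighbouring datasets the true counts of a round differ by a vector with at most one entry $+1$, at most one entry $-1$, and all other entries $0$.

Suppose the game is $(\epsilon,\delta)$-DP for every analyst, and every noise value $Z$ is at least $-R$. Then placing $\lfloor Z+R\rfloor$ dummies is a private strategy. Indeed, true counts are integers, so the opened counts are obtained by shifting and rounding the answers. This covers any pruning rule that respects the number of buckets per round, including one influenced by the other server's dummies.

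## 3 Subroutines

### 3.1 The Base Distribution

Fix $\gamma\in(0,1/2]$ and assume $L\ge1/\gamma$. Put

$$r=\frac{\gamma L}{8\lambda},\qquad \sigma=\frac{e^{4\gamma}}{1-e^{-\epsilon/L}},\qquad \frac1{h(y)}=\frac1{1+r+(1-\gamma)y}+\frac{e^{-\gamma y/4}}{\sqrt{\gamma r}} .$$

The function $h$ is increasing, so $G(y)=\int_0^y du/h(u)$ is a concave increasing bijection of $[0,\infty)$. Let $V(z)=G^{-1}(|z|/\sigma)$. The base distribution $\mu$ has density proportional to $e^{-V(z)}$ on $\mathbb R$.

Where this density has dropped by a factor $e^{y}$, its logarithm has slope $h(y)/\sigma$ in absolute value. The first term of $1/h$ shapes the tails. The second widens the centre when there are many layers.

### 3.2 Noise Generation with Secret Truncation

Given $y_1>0$, let $y_2=2+2y_1/B$ and $R_i=\sigma G(y_i)$ for $i=1,2$. For $T\ge0$ define

$$S_T=\Big\{z\in\mathbb R^B:\ \max_b|z_b|\le R_1+T,\quad \frac1B\sum_b z_b\le R_2+T\Big\}.$$

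The truncation point in [1] is public. In Figure 1 it is secret and is shared by all calls.

> **Protocol $\Pi_{\mathsf{Pad}}$**
>
> **Parameters.** A finite cap $K$, $\ y_1=\ln\big(2B(1+\lambda K/(\gamma L))\big)$ and $w=e\sigma/\gamma$.
>
> **Initialization.** Sample $T\in[0,w]$ with density proportional to $(w-T)^{L-1}\,\mu^B(S_T)^{\lambda K}$. Keep $T$ secret.
>
> **Noise generation.** For each call, sample a fresh $Z$ from the product measure $\mu^B$ conditioned on $S_T$.
>
> **Output.** Place $\lfloor Z_b+R_1+w\rfloor$ dummies in bucket $b$ of the call.

Figure 1: Dummy generation with a secret truncation point.

This strategy has budget $R_1+R_2+2w$.

When $KB>1/\delta$ we use a *public variant* instead. It builds $\mu$ with $L+1$ in place of $L$, and takes $y_1=\ln(32\lambda/\delta)$ and $T=w=0$. It does not depend on $K$.

### 3.3 Independent Gompertz Noise

Assume $\lambda<L$ and let $\rho$ attain the minimum in (2). Put

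$$\eta=\sqrt{\lambda/L},\quad \kappa=\frac{\eta\epsilon}{\lambda},\quad \epsilon_1=(1-\eta)e^{-1/L}\epsilon,\quad L_1=\frac{L+1+\lambda\ln(1/\eta)}{1-\eta},\quad g(y)=\epsilon_1\frac{1+\rho y/L_1}{\lambda+\rho}.$$

Let $\Psi$ solve $\Psi'=g(\Psi)$ with $\Psi(0)=0$, and set

$$M_0=\Psi^{-1}(L_1)+1=\int_0^{L_1}\frac{dy}{g(y)}+1=\frac{a_\lambda L_1}{\epsilon_1}+1 .$$

Define $U(z)=\Psi(M_0-z)$ for $0\le z\le M_0$ and $U(z)=\kappa(z-M_0)$ for $z\ge M_0$. For each bucket, sample $Z$ with density proportional to $e^{-U}$ on $[0,\infty)$ and place $\lfloor Z\rfloor$ dummies.

For $\rho>0$ the function $\Psi$ grows exponentially, so the lower tail is of Gompertz type. The upper tail is exponential. The mean is at most $M_0+1/\kappa$.

## 4 Layered Bucketization with Fewer Dummies

### 4.1 Protocol Description

Each of the two padding servers runs a strategy with budget $M$ in place of the noise generation of [1]. Secret sharing, shuffling and opening are unchanged.

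The original protocol also reveals how many dummies each server appended, and the size of a reserved bucket $\perp$ that collects the dummies of the previous layer. This bucket is the reason for the factor $2\lambda-1$ rather than $\lambda$ in [1]. We let each server add records with all attributes equal to $\perp$ until it has appended exactly $\lfloor BM\rfloor$ records to the call.

The announced totals are now constants. The size of the $\perp$ bucket is the opened count of the parent, plus $2\lfloor BM\rfloor$, minus the opened counts of the children. At the root the parent count is $C$. The servers know $C$ in any case, so replacement is the appropriate neighbour relation for their view. Under that relation the $\perp$ buckets reveal nothing further. We rely on [1] for the security of the shuffle against a semi-honest server, and we make no claim about malicious servers.

### 4.2 (Informal) Analysis of the Cost

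Say that a noise value has *depth* $y$ if a value this low has probability $e^{-y}$. Let $g(y)$ be the privacy loss of one bucket at depth $y$. The lower tail then has length about $\int dy/g(y)$, and this length is the number of dummies.

With independent noise, $j$ buckets on the path of a report all have depth $L/j$ with probability about $\delta$. Privacy therefore requires $j\,g(L/j)\lesssim\epsilon$ for every $j\le\lambda$. This means $g(y)\lesssim\epsilon y/L$ for $L/\lambda\le y\le L$, which gives length $(L/\epsilon)\ln\lambda$. Appendix A.4 makes this exact.

Correlation helps only at depths that rarely occur anywhere in a run. One secret truncation point can govern all such depths, and its privacy cost is paid once. The integral then stops near $y=\ln(KB)$, as we prove in Appendix A.2.

### 4.3 (Informal) Analysis of the Lower Bound

A call with $B$ buckets displays all depths up to $\ln B$ in every run. The strategy must commit to its dummies before it learns which bucket a report enters. If that bucket is uniformly random, so is the rank of its noise within the call, whatever the correlations are.

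If the budget is too small, the sorted noise values of each call must rise too steeply at some rank. An observer can find that rank from the opened counts and test whether the report's bucket lies below it. Appendix A.3 combines these tests across the layers.

## 5 Existing Proposals

**Laplace noise.** Basic composition gives scale $\lambda/\epsilon$. The noise must be shifted by about $L$ times its scale, so the cost is about $\lambda L/\epsilon$.

**Gaussian noise.** For small $\delta$, the usual calibration has standard deviation about $\sqrt{2\lambda L}/\epsilon$. The noise must be shifted by about $\sqrt{2L}$ standard deviations, so the cost is about $2\sqrt\lambda\,L/\epsilon$.

**Bounded noise.** The noise of [5] can be used for $\lambda\le L$ by calibrating it to the least number of queries that their theorem allows. This number is of order $L\log^2L\,(\log\log L)^4$, which gives the entry in Table 1.

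| $\lambda$ | 1 | 2 | 3 | 4 | 8 | 16 | 32 |
|---|---|---|---|---|---|---|---|
| Laplace, as analysed in [1] | 1 | 3 | 5 | 7 | 15 | 31 | 63 |
| Laplace, without the charge for $\perp$ | 1 | 2 | 3 | 4 | 8 | 16 | 32 |
| Gaussian | 2 | 2.83 | 3.46 | 4 | 5.66 | 8 | 11.31 |
| $a_\lambda$ | 1 | 2 | 2.75 | 3.22 | 4.25 | 5.19 | 6.07 |

Table 2: Coefficient of $L/\epsilon$ in the mean cost as $\delta\to0$, for add/remove neighbours.

These coefficients are limits. We have not optimized the lower-order terms or implemented the samplers, and we do not claim an advantage over a tuned Gaussian at $\delta=2^{-40}$.

## 6 Conclusions

For small $\delta$ and bounded $A$, we have determined the number of dummy records that layered bucketization needs up to a constant factor, with the sharp leading constant when the logarithmic term dominates. For independent noise and $\lambda=o(L)$ we have found the leading constant for every $\lambda$.

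Two questions remain open. When $A$ is unbounded, as in a binary descent with many surviving buckets, the bounds in (1) differ by a further term of order $\ln A=O(1+\ln\ln(KB))$. For a fixed number of layers, we do not know the exact constant for correlated strategies.

## A Appendix

We call a nonnegative random variable *light* if it is stochastically dominated by an exponential variable of mean $1$. A variable whose density on $[0,\infty)$ is $e^{-y}$ times a nonincreasing function is light. A light $Y$ satisfies $\mathbb E e^{\theta Y}\le1/(1-\theta)$ for $0\le\theta<1$. Hence, for independent light $Y_1,\dots,Y_B$,

$$\Pr\Big[\frac1B\sum_bY_b>y\Big]\le\big(2e^{-y/2}\big)^B. \tag{3}$$

### A.1 Conditioning Independent Noise

**Lemma 1.** *In the query game, suppose that the buckets come in groups of a fixed size and that the groups receive independent noise vectors with law $\nu$. Suppose the game is $(\epsilon,\delta')$-DP for every analyst. Let $\nu'$ be $\nu$ conditioned on an event of probability at least $1-\beta$. Then the game with $\nu'$ is $(\epsilon,\delta'+8\lambda\beta)$-DP for every analyst.*

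*Proof.* Fix neighbours $D,D'$ and an analyst. In each round, at most two groups have different counts on $D$ and $D'$. Consider a second analyst that submits only these groups. It simulates the other answers using the common counts and its own samples from $\nu'$. Against noise $\nu'$, it reproduces the original transcript on both datasets.

Replacing $\nu'$ by $\nu$ in the at most $2\lambda$ submitted groups changes each transcript law by at most $2\lambda\beta$ in total variation. After this replacement the hypothesis applies. So $\delta'$ grows by at most $(1+e^\epsilon)2\lambda\beta\le8\lambda\beta$. □

### A.2 Privacy and Budget of $\Pi_{\mathsf{Pad}}$

**Theorem 1.** *For every $\gamma\in(0,1)$ there is $c_\gamma$ such that, for all $0<\epsilon\le1$, $L\ge c_\gamma$ and all $\lambda,B,K,t$,*

$$M^*\le\frac L\epsilon\Big[(1+\gamma)(\Lambda+2\ln A)+c_\gamma\big(1+\sqrt{\lambda/L}\big)\Big].$$

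*Proof.* We use the constructions of Sections 3.1 and 3.2 with a parameter $\gamma\le1/2$, and rescale $\gamma$ at the end.

**Step 1: the base distribution.** Let $Z\sim\mu$ and $Y=V(Z)$. Then $Y$ has density proportional to $e^{-y}/h(y)$, so it is light. The variable $\sigma V'(Z)$ is symmetric and has absolute value $h(Y)$.

By definition, $h(y)^2\le\gamma re^{\gamma y/2}$ and $h(y)\le1+r+(1-\gamma)y$. Since $\cosh x\le1+x^2e^x/2$ for $x\ge0$,

$$\mathbb E\,e^{\pm\sigma V'(Z)}=\mathbb E\cosh h(Y)\le1+\frac{\gamma r}2e^{1+r}\,\mathbb E\,e^{(1-\gamma/2)Y}\le1+re^{1+r}\le e^{4r}. \tag{4}$$

Next take $B$ independent samples. Each has $|Z_b|>R_1$ with probability at most $e^{-y_1}$. By concavity, $\frac1B\sum|Z_b|\le\sigma G(\frac1B\sum Y_b)$. So (3) gives

$$\Pr\Big[\frac1B\sum_bZ_b>R_2\Big]\le(2/e)^Be^{-y_1}\le e^{-y_1}. \tag{5}$$

With $y_1$ as in Figure 1, it follows that

$$\mu^B(S_0)\ge1-2Be^{-y_1}=\frac1{1+\gamma L/(\lambda K)}\ge e^{-\gamma L/(\lambda K)}. \tag{6}$$

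**Step 2: the joint density.** Regard the noise of $\Pi_{\mathsf{Pad}}$ as a table $z$ of $\lambda K$ vectors, with $K$ vectors per layer. Unused vectors are assigned to empty sets in the query game. Let $p_0$ be the density of a table with i.i.d. entries from $\mu$.

Let $\tau(z)$ be the least $T\ge0$ for which all $\lambda K$ vectors lie in $S_T$. It is $1$-Lipschitz for the maximum norm. Integrating over $T$ shows that the table has density

$$p(z)=p_0(z)\,\chi(z)^L/c^L,\qquad \chi(z)=\max\big(0,\,1-\tau(z)/w\big),$$

where $c$ is a normalizing constant. By (6), $c^L\ge\mu^B(S_0)^{\lambda K}\ge e^{-\gamma L}$.

**Step 3: privacy.** Fix neighbours $D,D'$ and the analyst's coins. For a transcript $a=(a_1,\dots,a_\lambda)$, let $q^0(a)$ and $q^1(a)$ be the true counts, on $D$ and $D'$, of the sets selected along $a$. For $s\in[0,1]$ put $q^s=(1-s)q^0+sq^1$, and put $v=q^0-q^1$.

The $j$-th block of $q^s$ depends only on $a_1,\dots,a_{j-1}$. Thus $a\mapsto a-q^s(a)$ is a bijection, and by Fubini's theorem it preserves Lebesgue measure. Define

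$$F_s(a)=p_0\big(a-q^s(a)\big)^{1/L}.$$

Then $F_s^L$ is a probability density. Under it, $Z=a-q^s(a)$ has density $p_0$, and the $j$-th block of $v$ is a function of the earlier blocks of $Z$. For fixed $a$, the function $s\mapsto F_s(a)$ is Lipschitz, and for almost every $s$

$$\partial_sF_s=-\frac{F_s\,X}{L\sigma},\qquad X=\sigma\sum_iv_iV'(Z_i).$$

Each block of $v$ has at most two nonzero entries, and they are $\pm1$. Applying (4) layer by layer gives $\mathbb Ee^{\pm X}\le e^{8\lambda r}=e^{\gamma L}$. Since $|x|^L\le(L/e)^Le^{|x|}$ and $2\le e^{\gamma L}$, we obtain $\mathbb E|X|^L\le(Le^{2\gamma-1})^L$.

Write $\|f\|=(\int|f|^L)^{1/L}$. Minkowski's integral inequality now gives

$$\|F_0-F_1\|\le\int_0^1\|\partial_sF_s\|\,ds\le\frac{e^{2\gamma}}{e\sigma}.$$

The actual transcripts on $D$ and $D'$ have densities $f_0^L$ and $f_1^L$, where $f_s(a)=F_s(a)\,\chi(a-q^s(a))/c$. The two factors $\chi$ lie in $[0,1]$ and differ by at most $1/w=\gamma/(e\sigma)$. Therefore

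$$\|f_0-f_1\|\le e^\gamma\,\frac{e^{2\gamma}+\gamma}{e\sigma}\le\frac{e^{4\gamma}}{e\sigma}=\frac{1-e^{-\epsilon/L}}{e}.$$

On the set $\mathsf{Bad}=\{f_0^L>e^\epsilon f_1^L\}$ we have $f_0-f_1>(1-e^{-\epsilon/L})f_0$. Hence

$$\int_{\mathsf{Bad}}f_0^L\le\frac{\|f_0-f_1\|^L}{(1-e^{-\epsilon/L})^L}\le e^{-L}=\delta .$$

This proves that $\Pi_{\mathsf{Pad}}$ is private.

**Step 4: the public variant.** Step 3 with $\chi\equiv1$ and with $L+1$ in place of $L$ shows that i.i.d. noise from $\mu$ is $(\epsilon,\delta/e)$-DP for any number of buckets.

Apply Lemma 1 to single buckets, conditioning on $|Z|\le R_1$. The variables $V(Z)$ remain light, so (5) still holds. Apply the lemma again to calls, conditioning on the average being at most $R_2$. In both cases $\beta=e^{-y_1}=\delta/(32\lambda)$. The result is the public variant, and it is private because $\delta/e+\delta/2\le\delta$.

**Step 5: the budget.** Put $m=\min(1,\lambda/L)$ and $n=\min(\ln(KB),L)$. Use $\Pi_{\mathsf{Pad}}$ if $\ln (KB)\le L$, and the public variant otherwise. In both cases

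$$\sigma\le\frac{e^{6\gamma}L}{\epsilon},\qquad \frac1{1+r}\le\frac{8m}\gamma,\qquad y_1\le2n+\ln\Big(1+\frac\lambda L\Big)+O_\gamma(1).$$

Integrating $1/h$ gives

$$G(y)\le\frac1{1-\gamma}\ln\Big(1+\frac y{1+r}\Big)+\frac{12}{\gamma^2}\sqrt{\lambda/L}.$$

We use $\ln(1+x+x')\le\ln(1+x)+\ln(1+x')$ and $\ln(1+x)\le\sqrt x$ for $x,x'\ge0$. They yield

$$G(y_1)+G(y_2)\le\frac{\ln(2+mn)+\ln(2+n/B)}{1-\gamma}+O_\gamma\big(1+\sqrt{\lambda/L}\big).$$

Since $n=A\min(\ln B,L)$, we have $\ln(2+mn)\le\Lambda+\ln A$ and $\ln(2+n/B)\le\ln 3+\ln A$. Also $w=O_\gamma(L/\epsilon)$. The budget $R_1+R_2+2w$ is therefore at most

$$\frac L\epsilon\Big[\frac{e^{6\gamma}}{1-\gamma}(\Lambda+2\ln A)+O_\gamma\big(1+\sqrt{\lambda/L}\big)\Big].$$

Rescaling $\gamma$ completes the proof. □

### A.3 Lower Bound for Adaptive Correlated Strategies

**Theorem 2.** *For every $\gamma\in(0,1)$ there is $c_\gamma$ such that, for all $0<\epsilon\le1$, $L\ge c_\gamma\ln(3/\epsilon)$ and all $\lambda,B,K,t$,*

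$$M^*\ge\frac L\epsilon\,\max\Big\{(1-\gamma)\Lambda-c_\gamma,\ \frac{1+\sqrt{\lambda/L}}{400}\Big\}.$$

*Proof.* Take $\gamma\le1/10$ and $L\ge\gamma^{-2}\ln(3/\epsilon)$. Let $k=\lfloor\gamma L/\epsilon\rfloor$, so that $k\ge(1-\gamma)\gamma L/\epsilon$. Fix a private strategy with budget $M$.

**Step 1: two experiments.** Draw $x$ uniformly from $[B]^\lambda$, and fix an integer $n>\max(t,\,k+BM)$. For $\theta\in\{0,1\}$, let $D_\theta$ consist of $n+\theta k$ copies of $x$. For replacement neighbours, add to $D_0$ another $k$ copies of a key that is determined by $x_1$ and starts with a different symbol.

Every prefix of $x$ has the largest count in its layer, and this count exceeds $t$. So all these prefixes are live.

Let $P_\theta$ be the joint law of $x$ and the transcript on $D_\theta$. Group privacy for each $x$, averaged over $x$, gives $P_\theta(E)\le e^{\gamma L}\big(P_{1-\theta}(E)+\delta/\epsilon\big)$. Since $2/\epsilon<e^{\gamma^2L}$,

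$$P_{1-\theta}(E)\le\delta\quad\Longrightarrow\quad P_\theta(E)<e^{-(1-\gamma-\gamma^2)L}<\tfrac12 . \tag{7}$$

Let $z_j\in\mathbb N^B$ be the dummies of the call for the prefix $x_1\dots x_{j-1}$. Put $u_j=z_j+\theta k\,e_{x_j}$, where $e_b$ is the $b$-th unit vector. By subtracting $n$, an observer who knows $x$ obtains $u_{1,x_1}$ and the whole vector $u_j$ for every $j\ge2$.

Let $\mathcal F_j$ be generated by the strategy's coins and $x_1,\dots,x_{j-1}$. In both experiments $z_j$ is $\mathcal F_j$-measurable, while $x_j$ is uniform and independent of $\mathcal F_j$.

**Step 2: one layer.** The event $u_{1,x_1}<k$ is impossible under $P_1$. By Markov's inequality it has probability at least $1-M/k$ under $P_0$. So (7) gives $M>k/2$.

For $\lambda=1$ this proves the theorem, on taking $\gamma=1/10$ and noting that $\Lambda\le\ln3$. From now on let $\lambda\ge2$.

**Step 3: the square-root term.** Let $Q=2M+k\le4M$ and $\phi(z)=\min(z,Q)$. For $j\ge2$ define

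$$X_j=\phi(u_{j,x_j})-\frac1{B-1}\sum_{b\ne x_j}\phi(u_{j,b})\ \in[-Q,Q].$$

Under $P_0$ we have $\mathbb E[X_j\mid\mathcal F_j]=0$. Under $P_1$ this conditional mean is $\frac1B\sum_b\big(\phi(z_{j,b}+k)-\phi(z_{j,b})\big)$. It is at least $k/2$, because at least half of the $z_{j,b}$ are at most $2M$.

By Azuma's inequality, the test $\sum_jX_j\ge(\lambda-1)k/4$ identifies $\theta$ except with probability at most $\exp\big(-(\lambda-1)k^2/(32Q^2)\big)$ in each experiment. By (7), this bound must exceed $\delta$. Hence $Q\ge(k/8)\sqrt{\lambda/L}$, and so $M\ge(k/32)\sqrt{\lambda/L}$.

With $\gamma=1/10$ we have $k\ge0.09L/\epsilon$. Together with Step 2, this gives the second bound of the theorem.

**Step 4: the rank test.** Return to a general $\gamma\le 1/10$, and put

$$H=(1-\gamma-2\gamma^2)L,\qquad \Gamma'=L/H,\qquad \Gamma=\Gamma'+\gamma^2 .$$

Choose $d\ge2$, depending only on $\gamma$, so that $e^{-d}\le\gamma/(1+\gamma)$ and $\sum_{i\ge0}2\exp(-\gamma^2d\,\Gamma^i)\le1$. With $m=\min(1,\lambda/L)$, define depths and thresholds

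$$y_i=d\,\Gamma^i/m,\qquad s_i=(1+\gamma)M-ik .$$

Let $I=\lfloor(1+\gamma)M/k\rfloor+1$, so that $s_I<0$. We claim that

$$y_I>\min(\ln B,\ \gamma^2L). \tag{8}$$

Suppose not. For $u\in\mathbb N^B$, let $N_u(s)$ be the fraction of its entries that are at most $s$. Let $i(u)$ be the largest $i\in\{0,\dots,I\}$ with $N_u(s_i)\ge e^{-y_i}$, if there is one. Then $i(u)\le I-1$, because $s_I<0$. The index $i(z_j)$ always exists, since Markov's inequality gives $N_{z_j}(s_0)\ge\gamma/(1+\gamma)\ge e^{-y_0}$.

Say that layer $j\ge2$ *passes with weight* $y_i$ if $i=i(u_j)$ exists and $u_{j,x_j}\le s_i$. In that case put $W_j=e^{y_i}$, and otherwise put $W_j=0$.

The test examines layers $2,3,\dots$ in order. It rejects at the first layer that does not pass, and it accepts as soon as the total weight reaches $H$. It always decides by layer $\lambda$, since $(\lambda-1)y_0\ge L\ge H$. Let $W$ be the product of the $W_j$ up to the decision. Then $W=0$ on rejection. On acceptance $e^H\le W\le e^{H+\gamma^2L}$, because every weight is at most $y_I\le\gamma^2L$.

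Under $P_0$ we have $u_j=z_j$, so $i=i(u_j)$ is $\mathcal F_j$-measurable. Thus

$$\mathbb E[W_j\mid\mathcal F_j]=N_{z_j}(s_i)\,e^{y_i}\ge1 .$$

Optional stopping gives $\mathbb EW\ge1$, and so

$$P_0(\text{accept})\ge e^{-H-\gamma^2L}=e^{-(1-\gamma-\gamma^2)L}.$$

Under $P_1$, condition on $\mathcal F_j$ and fix $i\le I-1$. Suppose that some value of $x_j$ gives $i(u_j)=i$. For that value, maximality of $i$ gives $N_{u_j}(s_{i+1})<e^{-y_{i+1}}$. The vectors $z_j$ and $u_j$ differ in one entry, and $y_{i+1}\le\ln B$. Hence

$$N_{z_j}(s_{i+1})\le e^{-y_{i+1}}+1/B\le2e^{-\Gamma y_i}.$$

Passing with weight $y_i$ requires $z_{j,x_j}\le s_i-k=s_{i+1}$. So it has conditional probability at most $2e^{-\Gamma y_i}$. If no value of $x_j$ gives $i(u_j)=i$, this probability is zero. Summing over $i$,

$$\mathbb E\big[W_j^{\Gamma'}\mid\mathcal F_j\big]\le\sum_i2e^{-\gamma^2y_i}\le1 .$$

Optional stopping gives $\mathbb EW^{\Gamma'}\le1$, so $P_1(\text{accept})\le e^{-\Gamma'H}=\delta$. The two bounds on the acceptance probability contradict (7). This proves (8).

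**Step 5: the logarithmic term.** By (8), $\Gamma^I>(\gamma^2/d)\,m\min(\ln B,L)$. Also $\Gamma^I\ge1$ and $\Lambda=\ln\big(2+m\min(\ln B,L)\big)$. Hence $I\ln\Gamma\ge\Lambda-O_\gamma(1)$, and

$$M\ge\frac{(I-1)k}{1+\gamma}\ge\frac{(1-\gamma)\gamma}{(1+\gamma)\ln\Gamma}\cdot\frac L\epsilon\,\big(\Lambda-O_\gamma(1)\big).$$

Since $\ln\Gamma=\gamma+O(\gamma^2)$, the first factor is $1-O(\gamma)$. Rescaling $\gamma$ completes the proof. □

### A.4 The Exact Constant for Independent Noise

We first record the properties of the minimizer $\rho$ in (2). For $\lambda\le2$ we may take $\rho=0$, because $\ln(1+\rho)\ge2\rho/(2+\rho)$. For $\lambda\ge3$, the function in (2) has negative derivative at $0$ and tends to infinity, so $\rho$ is a positive stationary point. In all cases

$$\frac{\ln(1+\rho)}\rho=\frac{\lambda+\rho}{\lambda(1+\rho)}\ge\frac1\lambda,\qquad a_\lambda=\lambda(1+\rho)\Big(\frac{\ln(1+\rho)}\rho\Big)^2=\frac{(\lambda+\rho)^2}{\lambda(1+\rho)} . \tag{9}$$

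For $\lambda\ge3$ this is the harmonic-mean constant of [11], where it is shown that $a_\lambda/\ln\lambda\to1$.

We use the following theorem of Wang and Wang [12]. *If a probability law on $[0,1]$ has a nonincreasing density and mean at least $1/\lambda$, then there are $\lambda$ random variables with this law whose sum is constant.*

**Theorem 3.** *Fix $0<\epsilon\le1$, and let $\delta\to0$ with $\lambda=o(L)$. Uniformly in $B$, $K$ and $t$,*

$$\bar M^*=(1+o(1))\,a_\lambda L/\epsilon .$$

*If $B\ge L$, then also $M^*\le(1+o(1))\,a_\lambda L/\epsilon$.*

*Proof.* **Upper bound.** Use the noise of Section 3.3. We have $\eta\to0$, $L_1=(1+o(1))L$, $\epsilon_1=(1-o(1))\epsilon$ and $1/\kappa=\eta L/\epsilon$. So the mean is at most $(1+o(1))a_\lambda L/\epsilon$. It remains to prove privacy.

Put $Y=U(Z)$ if $Z\le M_0$, and $Y=0$ otherwise. Given $Z\le M_0$, the density of $Y$ is proportional to $e^{-y}/g(y)$ on an interval starting at $0$. So $Y$ is light.

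We always have $U(Z+1)-U(Z)\le\kappa$. The logarithmic derivative of $\Psi'$ is $\epsilon_1\rho/((\lambda+\rho)L_1)$, which lies in $[0,1/L]$. Thus, if $Y\le L_1$, then $Z\ge1$ and

$$U(Z-1)-U(Z)\le e^{1/L}g(Y).$$

Fix neighbours $D,D'$ and the analyst's coins, and run the query game on $D$. To produce the same transcript on $D'$, at most one noise value in each layer must rise by $1$, and at most one must fall by $1$. Let $Y_j$ be the value of $Y$ at the falling coordinate of layer $j$, or $0$ if there is none.

That coordinate is determined by the earlier layers, so $Y_j$ is light given those layers. Therefore

$$\Pr\Big[\sum_jY_j>L_1\Big]\le\eta^{-\lambda}e^{-(1-\eta)L_1}=\delta/e .$$

Outside this event $\sum_jg(Y_j)\le\epsilon_1$, so the privacy loss is at most $e^{1/L}\epsilon_1+\lambda\kappa=\epsilon$. The game is thus $(\epsilon,\delta/e)$-DP.

Now let $B\ge L$. The variable $\kappa\max(0,Z-M_0)$ is light. By (3), the average noise of a call exceeds $M_0+8/\kappa$ with probability at most $e^{-3L}$. Condition each call on not exceeding it. By Lemma 1 the result is private for large $L$, and it has budget $M_0+8/\kappa=(1+o(1))a_\lambda L/\epsilon$.

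**Lower bound.** Take a private independent strategy with mean cost $\bar M$, and let $\Phi_j$ be the distribution function of $\mu_j$. Compare $n$ copies of a key $x$ with $n+1$ copies. For replacement neighbours, add to the first dataset one key with a different first symbol. As $n\to\infty$, the probability that some prefix of $x$ is pruned tends to $0$.

Consider the event that the count of $x_1\dots x_j$ is at most $n+b_j$ for every $j$. In the limit, privacy gives, for all integers $b_j\ge0$,

$$\prod_j\Phi_j(b_j)\le e^\epsilon\prod_j\Phi_j(b_j-1)+\delta. \tag{10}$$

Write $\psi_j(b)=-\ln\Phi_j(b)$, so that $\psi_j(-1)=\infty$. For each $y>0$ there is a unique $b\ge0$ with $\psi_j(b)\le y<\psi_j(b-1)$. Let $g_j(y)=\psi_j(b-1)-\psi_j(b)\in(0,\infty]$ be the length of this interval.

Put $L_0=L-\ln L$ and $\epsilon_0=\epsilon-\ln(1-1/L)$. If $\sum_j\psi_j(b_j)\le L_0$, then $\delta$ is at most $1/L$ times the left side of (10). Hence, for positive $y_1,\dots,y_\lambda$,

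$$\sum_jy_j\le L_0\quad\Longrightarrow\quad\sum_jg_j(y_j)\le\epsilon_0 . \tag{11}$$

The mean of $\mu_j$ is $\sum_{b\ge1}\big(1-e^{-\psi_j(b-1)}\big)$. The $b$-th term is at least the integral of $(1-e^{-y})/g_j(y)$ over the $b$-th interval, and an infinite interval contributes nothing to that integral. Substituting $y=L_0u$ gives

$$\sum_j\int_0^1\frac{1-e^{-L_0u}}{g_j(L_0u)}\,du\le\frac{\lambda\bar M}{L_0}. \tag{12}$$

Let $\omega(u)=(1+\rho)/(1+\rho u)^2$, which is a probability density on $[0,1]$. There are random variables $\xi_1,\dots,\xi_\lambda$, each with density $\omega$, whose sum is at most $1$. For $\lambda=1$ this is trivial. For $\lambda=2$ the density is uniform, and we take $\xi_2=1-\xi_1$. For $\lambda\ge3$, the mean of $\omega$ is

$$\frac{(1+\rho)\ln(1+\rho)-\rho}{\rho^2}=\frac1\lambda$$

by (9), so the theorem of Wang and Wang applies and the constant sum is $1$.

Apply (11) with $y_j=L_0\xi_j$ and take expectations. This gives

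$$\sum_j\int_0^1\omega(u)\,g_j(L_0u)\,du\le\epsilon_0 . \tag{13}$$

By the Cauchy–Schwarz inequality, (12) and (13) imply

$$\frac{\epsilon_0\lambda\bar M}{L_0}\ge\Big(\lambda\int_0^1\sqrt{\omega(u)\,(1-e^{-L_0u})}\,du\Big)^2 .$$

Since $\sqrt{1-e^{-y}}\ge1-e^{-y}$ and $\omega\le1+\rho$, the integral is at least

$$\sqrt{1+\rho}\,\Big(\frac{\ln(1+\rho)}\rho-\frac1{L_0}\Big)\ \ge\ \sqrt{1+\rho}\ \frac{\ln(1+\rho)}\rho\Big(1-\frac\lambda{L_0}\Big),$$

where we used the inequality in (9). The formula for $a_\lambda$ in (9) now gives

$$\bar M\ge a_\lambda\,\frac{L_0}{\epsilon_0}\Big(1-\frac\lambda{L_0}\Big)^2=(1-o(1))\,\frac{a_\lambda L}\epsilon .\qquad\square$$
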